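\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\Fone}{\boldsymbol{\mathcal{F}}_{FF}^{(1)}}
\newcommand{\Ftwo}{\boldsymbol{\mathcal{F}}_{FF}^{(2)}}
\newcommand{\FSA}{\boldsymbol{\mathcal{F}}_{SA}}
\newcommand{\Hol}{\mathcal{H}_Q^\beta([0,1]^{d\times n},\mathbb{R}^{d\times n})}

\title{Transformers Overcome the Curse of Dimensionality:\\ A Short Proof by Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Wang and Yan showed that Transformers with one softmax attention head approximate the H\"older class $\Hol$ without the curse of dimensionality, for eight choices of feedforward activations. This paper gives a short, self-contained proof of all eight cases, within the original depths and widths. They all follow from one observation: if $\sigma$ is smooth and not a polynomial, a single weight $w$ can nearly prescribe, modulo one, any finite number of Taylor coefficients of $m\mapsto w\sigma(x_0+hm)$. Memorizing a table of values then amounts to Lagrange interpolation. The proof needs no Kolmogorov--Arnold representation, no rational independence, no Kronecker theorem and no earlier result on neural networks. It also improves the bounds. For example, with ReLU and floor, uniform accuracy $\epsilon$ is reached with depth independent of $\epsilon$ and width $\mathcal{O}(\epsilon^{-1/\beta})$.
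\end{abstract}

\section{Introduction}

The Transformer \cite{vaswani} alternates self-attention, which lets tokens exchange information, with feedforward layers, which process them one at a time. It is a universal approximator \cite{yun}, even with one attention layer \cite{kajitsuka}. With ReLU feedforward layers, the known size bounds for H\"older targets grow exponentially with the input dimension \cite{jlswy,laisun}.

For feedforward neural networks (FNNs), other activations remove this growth. Shen, Yang and Zhang used the floor function together with ReLU \cite{syz-floor} or with an exponential \cite{syz-three}, and \cite{jiao-sine} used ReLU, sine and $2^x$. These networks retrieve function values one bit at a time. Yarotsky \cite{yar21,yar23} and Zhang, Shen and Yang \cite{zsy} obtained networks of fixed size. They send the sample points to rationally independent numbers and apply Kronecker's theorem on the density of irrational windings. More explicit constructions, for particular activations, rest on an effective Kronecker theorem \cite{bek}, the Chinese remainder theorem \cite{fan} or digit tables \cite{cheng}.

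Jiao, Lai, Wang and Yan \cite[Theorems 1 and 2]{source} established the corresponding results for Transformers, with four choices of activations in $L^\infty$ and four in $L^p$. Their argument starts from Schmidt-Hieber's Cantor-set version of the Kolmogorov--Arnold representation theorem (KST) and his network for its inner function \cite{sh}. It then imports four binary memorization results, two independence lemmas and Kronecker's theorem. More recently, Hong, Ko and Song \cite{hong} and de Feo \cite{defeo} showed how Transformers can emulate FNNs, and \cite{hong} recovers rates of \cite{source} in this way. These emulations use several heads or attention layers, and they take the FNN theorems as given.

\subsection{Our Contributions}

Both routes leave the main difficulty, storing a large table in a small network, to a collection of separate results. We settle it with one elementary lemma; see Table \ref{tab:tools}.

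\begin{itemize}
\item We prove both theorems of \cite{source}, for the same architecture and all $d,n\geq1$. The only outside tools are one-variable calculus, Lagrange interpolation and bounded convergence.
\item We prove the memorization step (Lemma \ref{lem:memo}) by Taylor's formula, with a recursion for the weight. To our knowledge this argument is new. It applies to every smooth nonpolynomial activation, so neither analyticity nor transcendence is involved.
\item The networks are smaller. In $L^\infty$ the total depth no longer depends on $\epsilon$, and the ReLU--floor width falls from $\mathcal{O}(\epsilon^{-2/\beta}\log\frac1\epsilon)$ to $\mathcal{O}(\epsilon^{-1/\beta})$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Task} & \textbf{Proof in \cite{source}} & \textbf{This paper}\\
\midrule
Reduce to one variable & KST and networks for its inner function & Number the cells of a grid\\
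Memorize with $\sigma_{NP}$, $\sigma_{RC}$ & Two independence lemmas and Kronecker's theorem & Lemma \ref{lem:memo}\\
Memorize with $2^x$, $3^x$ & Three binary memorization results & Lemma \ref{lem:memo}\\
Memorize with ReLU, floor & A fourth binary memorization result & Lemma \ref{lem:memo} and a network for $m\mapsto t^m$\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}\label{tab:tools}
\end{table}

Several components are borrowed. Numbering grid cells with the floor function comes from \cite{syz-three,yar21}. Summing columns by uniform attention, and giving each column its own range of integers, are as in \cite{source}. The formula in Lemma \ref{lem:memo} is Yarotsky's \cite{yar21}, who treated analytic activations through Kronecker's theorem. Our proof of that lemma uses two familiar devices: expanding at a point where the derivatives are nonzero \cite{leshno}, and choosing one real number scale by scale, as in the proof that $\sin(wx)$ has infinite VC dimension \cite{vapnik}. Lemma \ref{lem:power} processes an index digit by digit in the spirit of \cite{syz-floor}. Lemma \ref{lem:floor} is the standard ReLU substitute for the floor function, cf.\ \cite{bmm,sh}.

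\subsection{Organization of This Paper}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} states the theorems, explains the idea and derives them from four lemmas. Section \ref{sec:concl} concludes. The appendix proves the lemmas and checks our sizes against those of \cite{source}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transformer}

We work in the model of \cite{source}. A feedforward block of depth $L$ consists of $L-1$ hidden layers $\bZ\mapsto\sigma(\bW_l\bZ+\boldsymbol{B}_l)$ followed by a linear map $\bZ\mapsto\bW_L\bZ$. Each row of a hidden layer is a neuron, with an activation taken from a prescribed list. The width is the largest number of neurons in a hidden layer. As in \cite{source}, the columns of a bias matrix $\boldsymbol{B}_l$ may differ. An FNN is a block acting on a single column. All stated depths and widths are upper bounds.

A self-attention layer with one head is
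\[
\FSA(\bZ)=\bZ+\bW_O\bW_V\bZ\,\sigma_S\big[(\bW_K\bZ)^\top(\bW_Q\bZ)\big],
\]
where $\sigma_S$ is the column-wise softmax. Our Transformers have the form
\begin{equation}\label{eq:T}
\bT=\Ftwo\circ\FSA\circ\Fone,
\end{equation}
with feedforward blocks $\Fone:\R^{d\times n}\to\R^{2d\times n}$ and $\Ftwo:\R^{2d\times n}\to\R^{d\times n}$.

\subsection{Notations}

\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$, $\sigma_R(x)=\max(x,0)$ and $\{x\}=x-\lfloor x\rfloor$.

\item Let $0<\beta\leq1$ and $Q>0$. The class $\Hol$ consists of the maps $\bff=(f_{rs})$ with $|f_{rs}(\bX)-f_{rs}(\boldsymbol{Y})|\leq Q\|\bX-\boldsymbol{Y}\|_\infty^\beta$ for all $r\in[d]$, $s\in[n]$, the norm being entrywise. We put
\[
R(\epsilon):=\big(2^{1-\beta}Q/\epsilon\big)^{1/\beta}.
\]

\item With $\bX$ ranging over $[0,1]^{d\times n}$, errors are measured by
\[
d_\infty(\bT,\bff)=\sup_{\bX}\max_{r,s}|T_{rs}-f_{rs}|,\qquad
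d_p(\bT,\bff)=\Big(\int\sum_{r,s}|T_{rs}-f_{rs}|^p\,d\bX\Big)^{1/p}.
\]

\item $\sigma_{NP}$ is any function that, on some open interval, is $C^\infty$ and not a polynomial. This includes the analytic nonpolynomial activations of \cite{source}, as well as $2^x$, $3^x$ and $\sigma_{RC}(x)=1/(\alpha+x)$ for any real $\alpha$.

\item $\sigma_P$ is any bounded Borel periodic function that is continuous and nonconstant on some open interval, such as $\sin x$, $\cos x$ or $\{x\}$. (In \cite{source}, the local conditions appear in Proposition 3, and boundedness enters Theorem 2 through the constant $B_\sigma$.)
\end{itemize}

\section{Transformers Overcome the Curse of Dimensionality}\label{sec:main}

\subsection{Main Results}

\begin{theorem}\label{thm:inf}
Let $\bff\in\Hol$ and $\epsilon>0$. Some Transformer \eqref{eq:T} satisfies $d_\infty(\bT,\bff)\leq\epsilon$, where $\Fone$ uses ReLU and floor and has depth $3$ and width $dn$. For $\Ftwo$ one may take either
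\begin{enumerate}[label=(\alph*)]
\item ReLU, floor and $\sigma_{NP}$, with depth $3$ and width $2d+1$; or
\item ReLU and floor, with depth $dn+3$ and width $\max(4\lfloor R(\epsilon)\rfloor+6,\,2d+1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:p}
Let $\bff\in\Hol$, $p\in[1,\infty)$ and $\epsilon>0$. Put $\epsilon'=(2dn)^{-1/p}\epsilon$ and $K=\max(1,\lceil\log_2R(\epsilon')\rceil)$. Some Transformer \eqref{eq:T} satisfies $d_p(\bT,\bff)\leq\epsilon$, where $\Fone$ uses only ReLU and has depth $K+1$ and width $4dn$, and $\Ftwo$ uses $\sigma_P$ and $\sigma_{NP}$ and has depth $3$ and width $d+1$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:inf}(b) gives case (1) of \cite[Theorem 1]{source}, and (a) gives cases (2)--(4), since $2^x$ and $\sigma_{RC}$ are instances of $\sigma_{NP}$. In the same way, Theorem \ref{thm:p} gives all four cases of \cite[Theorem 2]{source}; its first two are $(\sigma_P,\sigma_{NP})=(\sin,2^x)$ and $(\cos,3^x)$. The sizes are compared in Appendix \ref{app:compare}.
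\end{remark}

\subsection{Basic Idea of Our Construction}

Take $d=n=2$ and round each entry of $\bX$ to a decimal digit $k_{rs}=\lfloor9x_{rs}\rfloor$. The four digits form an integer $k<10^4$, the number of the grid cell containing $\bX$. The first block, the attention layer and a bias successively produce
\[
\bX\ \Longrightarrow\ \big(k_{11}+10k_{21},\ \ 100k_{12}+1000k_{22}\big)\ \Longrightarrow\ (k,\ k)\ \Longrightarrow\ (k,\ k+10^4).
\]
Each token now holds an integer $m$ that identifies both the cell and the token's position. It remains to look up the corresponding values of $\bff$.

A periodic neuron can output these values if we can prescribe its input modulo one for each $m$. On finitely many integers, any such prescription is a polynomial $\sum_ja_jm^j$, and only the $a_j$ modulo one matter. Compare it with the Taylor expansion
\[
w\,\sigma_{NP}(x_0+hm)=wc_0+(wc_1h)\,m+(wc_2h^2)\,m^2+\cdots.
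\]
For small $h$ these coefficients see $w$ on widely separated scales. We can therefore match them to the $a_j$ one at a time, from the highest degree down, and each adjustment barely disturbs the previous ones.

\subsection{Proof of Theorems \ref{thm:inf} and \ref{thm:p}}

Fix $\epsilon>0$ and $R\geq R(\epsilon)$, and put $M=\lfloor R\rfloor+1$ and $N=nM^{dn}$. For $q:\R\to\R$ define
\[
k_q(\bX):=\sum_{s=1}^n\sum_{r=1}^dM^{(s-1)d+r-1}\,q(x_{rs}).
\]
The first lemma computes this number, and the second performs the lookup.

\begin{lemma}\label{lem:index}
Let $q$ be an FNN of depth $L\geq2$ and width $W$ that vanishes on $(-\infty,0]$. There are a block $\Fone$ of depth $L$ and width $dnW$, with the same activations, and a layer $\FSA$, such that for $\bX\in[0,1]^{d\times n}$ every entry in the second row of $\FSA\circ\Fone(\bX)$ equals $k_q(\bX)$.
\end{lemma}

\begin{lemma}\label{lem:memo}
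Let $\delta>0$ and let $y_{r,m}\in\R$ be given for $r\in[d]$, $m=0,\dots,N-1$. There are $h>0$ and $x_0,\lambda,\mu,w_1,\dots,w_d\in\R$ such that $\sigma_{NP}$ is smooth on $[x_0,x_0+Nh]$ and the functions
\[
\psi_r(z):=\lambda\,\sigma_P\big(w_r\,\sigma_{NP}(x_0+hz)\big)+\mu
\]
satisfy $|\psi_r(m)-y_{r,m}|\leq\delta$ for all $r$ and $m$.
\end{lemma}

These two lemmas give one Transformer from which all the others are derived. Let $q(x)=\lfloor R\,\sigma_R(x)\rfloor$, an FNN of depth $3$ and width $1$. It maps $[0,1]$ onto $\{0,\dots,M-1\}$, so the $q(x_{rs})$ are the base-$M$ digits of $k_q(\bX)$. Hence, for each integer $0\leq k<M^{dn}$, the inputs with $k_q(\bX)=k$ form a box with sides at most $1/R$. Let $\bX^{(k)}$ be its center. Apply Lemma \ref{lem:memo} with $\delta=\epsilon/2$ and $y_{r,\,k+(s-1)M^{dn}}=f_{rs}(\bX^{(k)})$, and set
\begin{equation}\label{eq:base}
T^*_{rs}(\bX):=\psi_r\big(k_q(\bX)+(s-1)M^{dn}\big).
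\end{equation}
The H\"older condition gives
\begin{equation}\label{eq:error}
d_\infty(\bT^*,\bff)\leq\epsilon/2+Q(2R)^{-\beta}\leq\epsilon.
\end{equation}

The map $\bT^*$ has the form \eqref{eq:T}. Lemma \ref{lem:index} provides $\FSA$ and a block $\Fone$ of depth $3$ and width $dn$. The first hidden layer of $\Ftwo$ is one $\sigma_{NP}$ neuron, which reads the second row with weight $h$ and has bias $x_0+h(s-1)M^{dn}$ in column $s$. The next layer has $d$ neurons $\sigma_P$ with weights $w_r$, and one more, held at a nonzero constant, to supply $\mu$. Thus $\Ftwo$ has depth $3$ and width $d+1$.

Theorem \ref{thm:inf}(b) does not allow $\sigma_{NP}$, and Theorem \ref{thm:p} does not allow floor. The following substitutes remove them.

\begin{lemma}\label{lem:power}
Let $t\in(0,1)$ and let $b\geq2$, $L\geq1$ be integers. Some ReLU--floor FNN with $L+1$ hidden layers and width $2b+2$ maps each integer $0\leq m<b^L$ to $t^m$.
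\end{lemma}

\begin{lemma}\label{lem:floor}
Let $K\geq1$ be an integer. There are ReLU FNNs $q_\eta$, $0<\eta<\frac12$, of depth $K+1$ and width $4$, which vanish on $(-\infty,0]$ and map $[0,1]$ into $[0,2^K]$, such that each $x\in[0,1)$ satisfies $q_\eta(x)=\lfloor2^Kx\rfloor$ for all sufficiently small $\eta$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:inf}}

Build $\bT^*$ with $R=R(\epsilon)$ and $\sigma_P(x)=\{x\}$. The periodic neurons receive only finitely many values $y$, and $\{y\}=\sigma_R(y+C)-\lfloor y+C\rfloor$ for all of them if $C$ is a large integer. Make this replacement, and use one ReLU for the constant. The width becomes $2d+1$, and \eqref{eq:error} proves (a).

For (b), apply (a) with $\sigma_{NP}(x)=e^{-x}$. The first hidden layer of $\Ftwo$ then computes $e^{-x_0}t^m$, where $t=e^{-h}$ and $m$ is an integer with $0\leq m<N\leq(2M)^{dn}$. Replace this layer by the network of Lemma \ref{lem:power} with $b=2M$ and $L=dn$, absorbing $e^{-x_0}$ into the next weights. The output is unchanged, the depth is $dn+3$, and the width is $\max(4M+2,2d+1)$.\qed

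\subsubsection{Proof of Theorem \ref{thm:p}}

Build $\bT^*$ for the accuracy $\epsilon'$, with $R=2^K$. By \eqref{eq:error}, $d_p(\bT^*,\bff)\leq(dn)^{1/p}\epsilon'<\epsilon$. Let $\bT^\eta$ result from replacing $q$ by $q_\eta$ in \eqref{eq:base}. By Lemmas \ref{lem:index} and \ref{lem:floor}, it is a Transformer of the required size. Since $0\leq q_\eta\leq M-1$ on $[0,1]$, the argument of $\psi_r$ stays in $[0,N]$. So the entries of $\bT^\eta$ are well defined, measurable and bounded by $|\lambda|\sup|\sigma_P|+|\mu|$.

For each $\bX\in[0,1)^{d\times n}$ we have $\bT^\eta(\bX)=\bT^*(\bX)$ once $\eta$ is small. By bounded convergence, $d_p(\bT^\eta,\bff)\to d_p(\bT^*,\bff)<\epsilon$ as $\eta\to0$. Take $\bT=\bT^\eta$ with $\eta$ small enough.\qed

\section{Conclusions}\label{sec:concl}

The eight approximation results of \cite{source} all follow from the single formula \eqref{eq:base}. Attention adds up the digits of a cell number, and Taylor's formula modulo one stores the values of the target in $d$ weights. As in \cite{source}, the bounds concern depth and width. The weights $w_r$ encode the whole table, so they can be very large and require high precision.

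\appendix

\section{Proof of Lemma \ref{lem:index}}

Run $dn$ copies of $q$ in parallel, indexed by $(r,s')\in[d]\times[n]$. In column $s$, give copy $(r,s')$ the input $x_{rs}$ if $s'=s$, and $x_{rs}-1$ otherwise. These shifts are part of the first bias matrix, and the copies with $s'\neq s$ return $0$. Let the first output row be the sum of all copies with weights $M^{(s'-1)d+r-1}$, and let the other rows be zero. The entries of the first row then add up to $k_q(\bX)$.

Take $\bW_K=\bW_Q=0$, so that every softmax weight is $1/n$. With $\bW_V=n\boldsymbol{e}_1^\top$ and $\bW_O=\boldsymbol{e}_2$, where $\boldsymbol{e}_i$ are the coordinate vectors of $\R^{2d}$, the attention layer writes this sum into each entry of the second row.\qed

\section{Proof of Lemma \ref{lem:memo}}

Write $\sigma=\sigma_{NP}$. As $\sigma$ is not a polynomial, $\sigma^{(N)}$ has no zero on some open interval. By Rolle's theorem, $\sigma,\sigma',\dots,\sigma^{(N-1)}$ have finitely many zeros there. Choose $x_0$ in this interval with $c_j:=\sigma^{(j)}(x_0)/j!\neq0$ for $0\leq j<N$.

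By rescaling the $w_r$, we may assume that $\sigma_P$ has period $1$. Let $J$ be an open interval on which it is continuous and nonconstant. Then $\sigma_P(J)$ is a nondegenerate interval, so we can choose $\lambda,\mu$ such that $\lambda\sigma_P(J)+\mu$ contains all the labels. Fix $r$ and write $y_{r,m}=\lambda\sigma_P(\theta_m)+\mu$ with $\theta_m\in J$. Lagrange interpolation gives real numbers $a_j$ with
\[
\theta_m=\sum_{j=0}^{N-1}a_jm^j,\qquad m=0,\dots,N-1.
\]

For $h>0$ define $\xi_{N-1},\dots,\xi_0\in[0,1)$, in this order, and then $w_r$, by
\[
\xi_j\equiv a_j-\sum_{i=j+1}^{N-1}\frac{c_jh^j}{c_ih^i}\,\xi_i\pmod1,
\qquad
w_r:=\sum_{i=0}^{N-1}\frac{\xi_i}{c_ih^i}.
\]
Let $h\to0$ with all other data fixed. In $w_rc_jh^j$, the terms with $i\geq j$ add up to $a_j$ modulo one, and those with $i<j$ are $\mathcal{O}(h)$. Also $w_rh^N=\mathcal{O}(h)$. Since each $m^j$ is an integer, Taylor's formula yields
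\[
w_r\,\sigma(x_0+hm)=\sum_{j=0}^{N-1}(w_rc_jh^j)\,m^j+\mathcal{O}(|w_r|h^N)\equiv\theta_m+\mathcal{O}(h)\pmod1.
\]
As $\sigma_P$ is periodic and continuous at $\theta_m$, it follows that $\psi_r(m)\to y_{r,m}$. There are finitely many pairs $(r,m)$, so every sufficiently small $h$ works for all of them.\qed

\section{Proof of Lemma \ref{lem:power}}

Put $m_j=\lfloor m/b^j\rfloor$, so that $k_j=m_j-bm_{j+1}$ is the $j$th base-$b$ digit of $m$. Define $u_0=1$ and $u_{j+1}=u_jt^{k_jb^j}$. Then $u_j\in(0,1]$ and $u_L=t^m$.

For an integer $i$, the difference $\sigma_R(k_j-i+u_j)-\sigma_R(k_j-i)$ equals $u_j$ if $i\leq k_j$, and $0$ otherwise. Hence, with $\gamma_{-1}=0$ and $\gamma_i=t^{ib^j}$ for $i\geq0$, telescoping gives
\[
u_{j+1}=\sum_{i=0}^{b-1}(\gamma_i-\gamma_{i-1})\big[\sigma_R(k_j-i+u_j)-\sigma_R(k_j-i)\big].
\]
Moreover $m_{j+1}=\lfloor m_{j+1}\rfloor$ and $m_{j+2}=\lfloor m_{j+1}/b\rfloor$. So one hidden layer, with $2b$ ReLU neurons and two floor neurons, takes $(m_j,m_{j+1},u_j)$ to $(m_{j+1},m_{j+2},u_{j+1})$. Start with a layer of three floor neurons computing $(m_0,m_1,1)$, and apply this step $L$ times.\qed

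\section{Proof of Lemma \ref{lem:floor}}

Define
\[
D(x)=2\sigma_R(x)-\frac{\sigma_R(x-\frac12+\eta)-\sigma_R(x-\frac12)}{\eta},
\qquad q_\eta(x)=2^K\sigma_R(x)-D^{K}(x),
\]
where $D^K$ is the $K$th iterate. This takes $K$ hidden layers, each with three neurons for $D$ and one carrying $\sigma_R(x)$. Both $D$ and $q_\eta$ vanish on $(-\infty,0]$. On $[0,1]$ we have $0\leq D(x)\leq\min(2x,1)$, and hence $0\leq q_\eta\leq2^K$.

On $[0,1)$, the map $D$ agrees with $x\mapsto\{2x\}$ outside $(\frac12-\eta,\frac12)$. For fixed $x\in[0,1)$ and small $\eta$, none of the points $\{2^jx\}$, $0\leq j<K$, lies in that interval. Then $D^K(x)=\{2^Kx\}$, so $q_\eta(x)=\lfloor2^Kx\rfloor$.\qed

\section{Comparison with the Original Bounds}\label{app:compare}

The widths in \cite{source} involve the length $\Delta=g_{\max}-g_{\min}$ of an interval containing all values of the KST outer functions, and hence all values of the $f_{rs}$. Put $R=R(\epsilon)$, $\ell=\log_2(2\Delta/\epsilon)$ and $\ell'=\log_2(2\Delta/\epsilon')$. The first block in \cite[Theorem 2]{source} has depth $2K'$, where $K'$ is the maximum of $\lceil\log_2R(\epsilon')\rceil$ and another integer. If that depth is positive, then $K'\geq K$, so $2K'\geq K+1$.

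\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
& & \multicolumn{2}{c}{\textbf{Bounds in \cite{source}}} & \multicolumn{2}{c}{\textbf{This paper}}\\
& Block or case in \cite{source} & Depth & Width & Depth & Width\\
\midrule
$L^\infty$ & first block & $\lceil\log_2R\rceil+3$ & $3dn$ & $3$ & $dn$\\
& (1) & $7dn-2$ & $d(2\lceil nR^2\rceil+2)\lceil\ell\rceil$ & $dn+3$ & $W_0$\\
& (2) & $6$ & $\lceil3d\ell\rceil$ & $3$ & $2d+1$\\
& (3), (4) & $3$ & $3d$ & $3$ & $2d+1$\\
\midrule
$L^p$ & first block & $2K'$ & $4dn$ & $K+1$ & $4dn$\\
& (1) & $4$ & $2d\lceil\ell'\rceil$ & $3$ & $d+1$\\
& (2) & $5$ & $d\lceil\ell'\rceil$ & $3$ & $d+1$\\
& (3), (4) & $3$ & $3d$ & $3$ & $d+1$\\
\bottomrule
\end{tabular}
\caption{Sizes of the feedforward blocks, with $W_0=\max(4\lfloor R\rfloor+6,\,2d+1)$.}\label{tab:sizes}
\end{table}

Each of our entries in Table \ref{tab:sizes} is at most the original one, provided that $R\geq1$ in the first row and that $\ell$ or $\ell'$ exceeds $2$ in the rows where it occurs. For $W_0$, note that $\lceil nR^2\rceil\geq R$, so the original width is at least $6d(R+1)$.

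The remaining ranges are trivial. If $R<1$, then $k_q$ is identically zero on the cube, and the first block can be the zero map. If $\ell\leq2$ (respectively $\ell'\leq2$), then all $f_{rs}$ lie within $\Delta/2\leq\epsilon$ (respectively $\epsilon'$) of one constant, which a single ReLU neuron produces. The bounds of \cite{source} are therefore met whenever they are positive.

\end{document}
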